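# The Prediction Staircase at Every Fixed Label Degree for Noisy Gaussian Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $N$ observations of $Y=f(u\cdot X)+s\xi$, with $X\sim\mathcal N(0,I_D)$, an unknown unit vector $u$, and $s=s_0D^a$ for fixed $s_0>0$ and $a\ge0$. The link is fixed and known, and all its Gaussian moments are finite. The independent noise has a fixed law with all moments finite and infinite support. We ask what can be predicted by a polynomial of fixed degree $L$ in the labels, with coefficients that are arbitrary functions of the inputs and query. For every $L$ and every Hermite component of $f$, we find the required sample size up to a constant factor. Its exponent is a minimum, over rooted multigraphs, of a maximum weighted subgraph density.

If the Hermite coefficients of orders $1,\dots,k$ are nonzero and $N=\lceil D^b\rceil$ with $k<b-2a<k+1$, the components learned are exactly those of order at most $kL$. The case $L=1$ is the familiar kernel staircase. Missing coefficients can produce fractional exponents and reverse the order of learning. At constant noise, quadratic predictors need $\Theta(D^{7/2})$ samples for the sixth component of ReLU, and the cubic Hermite link has exponents $3,2,5/3,3/2,1$ at $L=1,3,5,7,9$. For polynomial links of Hermite rank at least three and $a>0$, the exponents exceed the known logarithmic-degree exponent by $\Theta(1/L)$.

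## 1 Introduction

For each fixed label degree, we determine the order of the sample size needed to predict each Hermite component of a noisy Gaussian single-index model (Theorem 2.1). The lower bound allows unrestricted processing of the inputs. The matching predictor is a polynomial of bounded degree in all its variables.

The observations and target are
$$X_i\sim\mathcal N(0,I_D),\qquad Y_i=f(u\cdot X_i)+s\xi_i,\qquad f_u(x)=f(u\cdot x),\qquad\|u\|=1.\tag{1}$$
The inputs, the noises and the standard Gaussian query $x$ are independent. Let $Z\sim\mathcal N(0,1)$, and fix an integer $L\ge1$. We make three assumptions throughout.

- The link $f$ is fixed and known, and $\mathbb E|f(Z)|^q<\infty$ for every $q>0$.
- The noises have a common fixed law with all moments finite and more than $L$ support points.
- The scale is $s=s_0D^a$, with fixed $s_0>0$ and $a\ge0$.

Write $f=\sum_{r\ge0}c_rh_r$ in the orthonormal Hermite basis.

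Anonymous (2026) classifies predictors by their degree in the labels. For $f=h_p$ with odd $p\ge3$, Gaussian noise and $a>0$, that paper finds sample exponent $p+2a$ at degree one and $\min\{1+4a,p/2+2a\}$ at logarithmic degree. Degree one contains kernel ridge regression with a label-independent kernel and penalty, while logarithmic degree accommodates power iteration. We ask what each additional label factor contributes between these two classes.

The answer is simplest when no low-order coefficient vanishes. With between $s^2D^k$ and $s^2D^{k+1}$ samples, a linear predictor learns orders up to $k$, and a degree-$L$ predictor learns orders up to $kL$. For other links, the answer comes from a finite optimization over graphs.

### 1.1 Earlier bounds and what is added here

Ghorbani et al. (2021) prove the staircase for rotationally invariant kernel regression on the sphere. Anonymous (2026, Theorem E.1) treats all affine-label predictors for pure odd Hermite links. Theorem 2.1 extends this picture to every fixed label degree in (1).

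The closest work is Anonymous (2026), from which we take the prediction class and the moment indices $m_j$. The index $m_2$ is the noise sensitivity exponent of Defilippis et al. (2026), and transformed-label Hermite tensors appear in Damian et al. (2024). Anonymous (2026) determines an exponent $B_f(a)$ for growing label degree, polynomial links of rank at least three, Gaussian noise and $a>0$, up to fixed margins in the exponent. Our fixed-degree bounds lose only constant factors. They also cover constant noise, nonpolynomial links and non-Gaussian noise.

That paper uses the cumulant bound of Schramm and Wein (2022), and the resulting estimate is not sharp at every fixed degree. For the cubic link with $s=1$ and $L=5$, its Theorem A.1 contains a term of order $N^2D^{-3}$, so it is vacuous beyond $N=D^{3/2}$. We show that the threshold is $D^{5/3}$.

Several ingredients of our proof have precedents. Kunisky et al. (2024) use orthogonal invariants to express estimators as tensor networks. Sohn and Wein (2025) expand estimators in independent variables under the planted law, and Carpentier et al. (2025) use almost orthonormal families under that law. Montanari and Wein (2025) reduce constant-degree estimation of a spiked matrix to trees. Fu and Sohn (2026) study low-degree estimation thresholds in tensor models. To our knowledge, none of these works determines a sample exponent as a function of a fixed degree.

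Maximum rooted densities govern extension statements in random graphs (Spencer, 1990). Related densities give a step-shaped risk for unrestricted recovery of planted subgraphs (Lee et al., 2025). Here no graph is planted: the graph describes the predictor. The main task is to show that no combination of graphs, and no processing of the design, improves on the best single graph.

## 2 Prediction class and main result

Let $\mathcal P_L$ consist of the predictors
$$\widehat f(x)=\sum_{\alpha\in\mathbb N^N,\ |\alpha|\le L}a_\alpha(X_1,\dots,X_N,x,R)\,Y^\alpha.$$
The coefficients are jointly measurable and do not depend on $u$. The seed $R$ is independent of everything else. Define
$$\mathcal R_L(D,N)=\inf_{\widehat f\in\mathcal P_L}\ \sup_{\|u\|=1}\mathbb E_u(\widehat f(x)-f_u(x))^2.$$
For a predictor with finite risk, let $\operatorname{Risk}_r(\widehat f,u)$ be the expected squared norm of the order-$r$ Hermite component of $\widehat f-f_u$. These quantities sum to its risk.

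For $j\ge1$, put
$$m_j=\min\{m\ge1:\mathbb E[h_j(Z)f(Z)^m]\ne0\},$$
with $\min\varnothing=\infty$. Thus $m_j=1$ exactly when $c_j\ne0$.

A *rooted graph* is a finite multigraph on $\{\circ\}\cup V$ with no isolated vertex. Loops are allowed except at the root $\circ$, and each adds two to the degree. For $S\subseteq V$, let $e(S)$ count the edges with both ends in $S\cup\{\circ\}$. The *cost* of $S$ is
$$m(S)=\sum_{v\in S}m_{\deg v},$$
with degrees taken in the whole graph. The graph is *$(r,L)$-admissible* if $\deg\circ=r$ and $m(V)\le L$. For $r\ge1$ with $c_r\ne0$, define
$$\rho_a(G)=\max_{\varnothing\ne S\subseteq V}\frac{e(S)+2a\,m(S)}{|S|},\qquad B_r(L,a)=\min_{G\ (r,L)\text{-admissible}}\rho_a(G).\tag{2}$$

One vertex joined to the root by $r$ edges is admissible. In every admissible graph, some vertex receives at least $\lceil r/L\rceil$ root edges. Hence
$$\lceil r/L\rceil+2a\le B_r(L,a)\le r+2a.\tag{3}$$
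Only graphs with at most $L(r+2a)$ edges can compete, so the minimum is attained.

**Theorem 2.1.** *Under the assumptions following (1), fix $r\ge1$ with $c_r\ne0$ and put $B=B_r(L,a)$. There is a constant $C$, independent of $D\ge2$ and $N\ge1$, with the following properties.*

*(i) Every $\widehat f\in\mathcal P_L$ with finite worst-case risk satisfies, for $u$ uniform on the sphere,*
$$\mathbb E\operatorname{Risk}_r(\widehat f,u)\ge c_r^2\Big(1-\frac{CN}{D^B}-\frac CD\Big).$$

*(ii) There is a predictor $\widehat f_r\in\mathcal P_L$, of pure Hermite order $r$ in the query, such that*
$$\sup_{\|u\|=1}\operatorname{Risk}_r(\widehat f_r,u)\le c_r^2\,\frac{CD^B}{N}.$$
*It is a polynomial of bounded total degree in the inputs, labels and query, and it can be evaluated with polynomially many arithmetic operations.*

Appendix A proves (i), and Appendix B proves (ii).

**Corollary 2.2.** *Let $N=\lceil D^b\rceil$, where $b>0$ differs from every $B_r(L,a)$. Then*
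$$\lim_{D\to\infty}\mathcal R_L(D,N)=\sum_{r\ge1:\ c_r\ne0,\ B_r(L,a)>b}c_r^2.$$

*Proof.* For the lower bound, sum (i) over a finite set of orders with $B_r>b$. Let $D\to\infty$, and then enlarge the set. For the upper bound, use $c_0+\sum_{r:B_r<b}\widehat f_r$, which is a finite sum by (3). ∎

**Corollary 2.3.** *Let $k\ge1$ be an integer with $c_1,\dots,c_k\ne0$. If $N=\lceil D^b\rceil$ and $k<b-2a<k+1$, then*
$$\lim_{D\to\infty}\mathcal R_L(D,N)=\sum_{r>kL}c_r^2.$$

*Proof.* For $r>kL$, (3) gives $B_r\ge k+1+2a$. For $r\le kL$, write $r$ as a sum of at most $L$ integers in $\{1,\dots,k\}$. For each part $j$, join a new vertex to the root by $j$ edges. This graph has $\rho_a\le k+2a$. Apply Corollary 2.2. ∎

### 2.1 Proof structure

A vertex of degree $j$ represents an unbiased estimate of $u^{\otimes j}$ with label degree $m_j$. Edges contract tensor indices, and root edges carry the output indices. The errors at a set $S$ of vertices contribute variance $O(D^{e(S)}s^{2m(S)}N^{-|S|})$. This gives the upper bound.

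Proper subsets in (2) matter. Take $a=0$, $L=2$ and $c_1c_2c_3\ne0$, and estimate $u^{\otimes3}$ by multiplying linear estimates of $u$ and $u^{\otimes2}$. Their signal-to-noise ratios have orders $N/D$ and $N/D^2$. The product of these ratios reaches one at $N=D^{3/2}$, but the estimator needs $N\asymp D^2$. Extra accuracy in the first factor does not repair the second.

For the lower bound, rotational symmetry writes the correlation of any estimator with $u^{\otimes r}$ as a sum of signed weights on graphs. We bound only the total weight of all graphs that contain a specified induced fragment, which is a quantity measured by an orthogonal family of row statistics. Inclusion–exclusion then expresses the correlation through fragments that are unions of minimal dense sets. Supermodularity shows that these unions are themselves dense, so every term is small.

## 3 Explicit exponents

The results in this section are proved in Appendix C.

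### 3.1 Quadratic predictors

**Proposition 3.1.** *For every link and every $r\ge1$ with $c_r\ne0$,*
$$B_r(2,a)=2a+\min\Big\{r,\ \min_{i,j}\max\Big\{\frac{r+i+j}{4},\frac{r+j-i}{2}\Big\}\Big\}.$$
*The inner minimum is over $1\le i\le j$ with $c_ic_j\ne0$, $i+j\ge r$ and $i+j\equiv r\pmod2$.*

The nonconstant Hermite components of ReLU have order one or even order. At constant noise, its orders $1,2,4,6,8,10$ therefore have quadratic exponents $1,1,2,7/2,4,11/2$.

Linear predictors learn components in increasing order, but quadratic predictors need not. For $f=h_3+h_5+h_6$,
$$B_3(2,a)=B_6(2,a)=3+2a,\qquad B_5(2,a)=4+2a.$$
Between these exponents, the sixth component can be learned completely while the fifth remains asymptotically unpredictable.

### 3.2 Pure Hermite links

**Proposition 3.2.** *Let $f=h_p$ with $p\ge3$ odd. For even $L$, $B_p(L,a)=B_p(L-1,a)$. For odd $L$, the following hold.*

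*(i) If $4a\ge p-2-p/L$, then $B_p(L,a)=\dfrac p2+\dfrac p{2L}+2a$.*

*(ii) If $L\in\{3p,5p,7p,\dots\}$ and $4a\le1-p/L$, then $B_p(L,a)=1+\dfrac{4aL}{L-p}$.*

*(iii) If $p=3$ and $a=0$, then $B_3(L,0)=1+4/(L+1)$ for $L\le7$, and $B_3(L,0)=1$ for $L\ge9$.*

For the cubic link and $L=9,15,21,\dots$, parts (i) and (ii) cover every $a\ge0$:
$$B_3(L,a)=\min\Big\{1+\frac{4aL}{L-3},\ \frac32+\frac3{2L}+2a\Big\}.$$

**Table 1.** Sample exponents for the cubic Hermite link.

| Label degree $L$ | 1, 2 | 3, 4 | 5, 6 | 7, 8 | 9, 10 | Limit |
|---|---|---|---|---|---|---|
| $B_3(L,0)$ | $3$ | $2$ | $5/3$ | $3/2$ | $1$ | $1$ |
| $B_3(L,a)-2a$, for $a\ge1/4$ | $3$ | $2$ | $9/5$ | $12/7$ | $5/3$ | $3/2$ |

### 3.3 Large fixed degree

Let $f$ be a centered polynomial with lowest nonzero Hermite order $p\ge3$. The exponent of Anonymous (2026, Section 2.2) is
$$B_f(a)=\min\Big\{1+2am_2,\ \min_{3\le j\le p}\Big(1+2a\frac{(j-2)m_1+m_j}{j-1}\Big),\ \min_{3\le j\le p}\Big(\frac j2+2am_j\Big)\Big\}.\tag{4}$$

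**Proposition 3.3.** *For such a link and fixed $a>0$, there are constants $c,C>0$ such that*
$$\frac cL\le B_r(L,a)-B_f(a)\le\frac CL$$
*for every $L\ge1$ and every $r$ with $c_r\ne0$.*

Suppose the noise has infinite support. The least label degree giving vanishing risk at $N=\lceil D^{B_f(a)+\eta}\rceil$ is then $\Theta(1/\eta)$ as $\eta\downarrow0$. Thus a constant degree can replace the logarithmic degree of the earlier upper bound at every fixed margin, but no single degree works for all margins.

The constants in Theorem 2.1 depend on $L$ and on the fixed model. We do not identify the limiting risk when $N\asymp D^{B_r}$, and the lower bound does not cover noiseless labels. It concerns $\mathcal P_L$ and is not a bound on all efficient algorithms.

## A Lower bound at fixed label degree

Constants denoted by $C$ may depend on $f,r,L,a,s_0$ and the noise law, but not on $D$, $N$ or the predictor. Tensor norms are Frobenius norms, and tensor indices are called *legs*. We write $X=(X_1,\dots,X_N)$ for the design.

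Let $H_j(x)$ be the $j$th derivative at $v=0$ of $\exp(v\cdot x-\|v\|^2/2)$, divided by $\sqrt{j!}$. For Gaussian $x$ and unit $u$, the standard identities are
$$\langle H_j(x),u^{\otimes j}\rangle=h_j(u\cdot x),\qquad\mathbb E[H_j(x)\mid u\cdot x]=h_j(u\cdot x)u^{\otimes j},\qquad\mathbb E\langle H_j(x),T\rangle^2=\|\operatorname{Sym}T\|^2.$$
Gaussian hypercontractivity states that $\|P\|_4\le3^{j/2}\|P\|_2$ for a polynomial of degree at most $j$ (Janson, 1997). With Cauchy–Schwarz, it gives
$$\mathbb E\big[\chi^2\langle H_j(x),T\rangle^2\big]\le3^j\|\chi\|_4^2\|T\|^2\tag{5}$$
for every random variable $\chi$, whether or not it is independent of $x$.

**Proposition A.1.** *Let $F=\sum_{|\alpha|\le L}a_\alpha(X,R)Y^\alpha$ have measurable coefficients in $(\mathbb R^D)^{\otimes r}$. Take $u$ uniform on the sphere, and suppose $\mathbb E\|F\|^2\le1$. For all sufficiently large $D$ and $1\le N\le D^B$,*
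$$|\mathbb E\langle F,u^{\otimes r}\rangle|\le C\big((N/D^B)^{1/2}+D^{-1/2}\big).$$

*Deduction of Theorem 2.1(i).* After increasing $C$, the assertion is trivial for bounded $D$ and for $N>D^B$.

Conditionally on $(u,X)$, the Gram matrix of the label monomials of degree at most $L$ is positive definite, by the support assumption. Finite risk therefore makes each coefficient of $\widehat f$ square-integrable in $x$ for almost every $(X,R)$. Hence $F=\mathbb E_x[\widehat f(x)H_r(x)]$ has the form in Proposition A.1, and
$$\operatorname{Risk}_r(\widehat f,u)=\mathbb E_u\|F-c_ru^{\otimes r}\|^2.$$
Put $M^2=\mathbb E\|F\|^2$, and let $\varepsilon$ be the bound in the proposition. The average order-$r$ risk is at least $M^2-2|c_r|\varepsilon M+c_r^2\ge c_r^2(1-\varepsilon^2)$. ∎

The rest of this appendix proves Proposition A.1.

### A.1 Equivariant coefficients of polynomial size

Write $y_i=Y_i/s=t_i+\xi_i$, where $t_i=f(u\cdot X_i)/s$. Since $s\ge s_0$, each moment of $t_i$ and $y_i$ is bounded uniformly in $D$. Put $\phi_0=1$ and $\phi_k(y)=y^k-\mathbb Ey_1^k$ for $1\le k\le L$. These polynomials do not depend on $u$. After renaming the coefficients,
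$$F=\sum_{|\alpha|\le L}a_\alpha(X,R)\,\phi_\alpha(y),\qquad\phi_\alpha(y)=\prod_i\phi_{\alpha_i}(y_i).$$

**Lemma A.2.** *At the cost of changing the correlation by at most $D^{-1/2}$, we may assume that there is no seed and that*
$$\sum_\alpha\mathbb E\|a_\alpha(X)\|^2\le D^K,\qquad a_\alpha(OX_1,\dots,OX_N)=O^{\otimes r}a_\alpha(X)\tag{6}$$
*for every orthogonal $O$. Here $K$ is a constant.*

*Proof.* Let $q_0,\dots,q_L$ be the orthonormal polynomials of the noise. For fixed $(u,X,R)$, expand $F=\sum_{|\beta|\le L}d_\beta q_\beta(\xi)$ in their products. Then $\sum_\beta\|d_\beta\|^2=\mathbb E_\xi\|F\|^2$.

Suppose $\max_i|f(u\cdot X_i)|\le D$. Each $q_\beta(y-t)$ is a combination of the $\phi_\alpha(y)$, $\alpha\le\beta$, with coefficients bounded by $CD^L$. There are at most $(N+1)^L$ multiindices, and $N\le D^B$. Thus, for a constant $K$,
$$\sum_\alpha\|a_\alpha(X,R)\|^2\le\tfrac12D^K\,\mathbb E_\xi\|F\|^2.\tag{7}$$

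Let $\mathcal E$ be the set of designs for which at least half of the sphere satisfies $\max_i|f(u\cdot X_i)|\le D$. Markov's inequality and the moment assumption give
$$\mathbb P(\mathcal E^c)\le2N\,\mathbb P(|f(Z)|>D)\le1/D$$
for large $D$. Replace $F$ by $F\mathbf 1_{\mathcal E}$. This preserves label degree and changes the correlation by at most $D^{-1/2}$. Since $u$ is independent of $(X,R)$, averaging (7) gives the first part of (6).

Finally, replace $a_\alpha$ by the average of $(O^{-1})^{\otimes r}a_\alpha(OX,R)$ over $R$ and Haar-distributed $O$. Set it to zero on the invariant null set where this integral diverges. The triples $(Ou,OX,Y)$ and $(u,X,Y)$ have the same law, so the correlation is unchanged. Jensen's inequality preserves both norm bounds. ∎

By equivariance, $\mathbb E_u\|F\|^2$ and $\mathbb E_u\langle F,u^{\otimes r}\rangle$ no longer depend on $u$. From now on $u$ is fixed, so the observations are independent.

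### A.2 Orthogonal row statistics

The support assumption provides polynomials $\psi_0,\dots,\psi_L$ with $\mathbb E[\psi_l(\xi)\xi^n]=\mathbf 1\{l=n\}$ for $0\le l,n\le L$. For $1\le k\le L$, set
$$\chi_{i,k}=\sum_{l=k}^L\binom lk(-t_i)^{l-k}\psi_l(\xi_i).$$
The binomial theorem gives
$$\mathbb E_\xi[\chi_{i,k}y_i^n]=\sum_{l=k}^n\binom lk\binom nl(-t_i)^{l-k}t_i^{n-l}=\mathbf 1\{k=n\}.$$
In particular $\mathbb E_\xi\chi_{i,k}=0$. Therefore
$$\mathbb E_\xi[\chi_{i,k}\phi_n(y_i)]=\mathbf 1\{k=n\}\quad(0\le n\le L),\qquad\|\chi_{i,k}\|_4\le C.\tag{8}$$

Fix an integer $J\ge2K+8L(B+1)+4$. A *row pattern* $P=(S,\mathbf k,\mathbf j)$ consists of a set $S\subseteq[N]$ with $|S|\le L$, powers $k_i\in[L]$ and orders $j_i\in[J]$ for $i\in S$. The empty pattern is allowed. Define
$$\Xi_P=\bigotimes_{i\in S}\chi_{i,k_i}H_{j_i}(X_i),\qquad\Psi_P=\mathbb E_u[F\otimes\Xi_P].$$

**Lemma A.3.** $\sum_P\|\Psi_P\|^2\le C$.

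*Proof.* Each set $S$ carries boundedly many patterns, so it suffices to sum over one pattern of largest norm for each $S$. Let $W_P$ be the order-$r$ tensor obtained by contracting $\Psi_P$ with $\Xi_P$. Then $\mathbb E_u\langle F,W_P\rangle=\|\Psi_P\|^2$.

The factors of $\Xi_P$ are independent and centered. By (5) and (8), their covariance operators are bounded by $CI$. Hence $\mathbb E_u\|W_P\|^2\le C\|\Psi_P\|^2$, and the $W_P$ belonging to distinct sets are orthogonal. Cauchy–Schwarz gives
$$\sum_P\|\Psi_P\|^2=\mathbb E_u\Big\langle F,\sum_PW_P\Big\rangle\le\Big(C\sum_P\|\Psi_P\|^2\Big)^{1/2}.\qquad∎$$

For $1\le k\le L$, write
$$g_k(z)=\mathbb E[\phi_k(y_1)\mid u\cdot X_1=z]=\sum_{j\ge1}\beta_{j,k}h_j(z).$$
We have $\|g_k\|_2\le C$ and
$$\beta_{j,k}=\sum_{l=1}^k\binom kls^{-l}\,\mathbb E[h_j(Z)f(Z)^l]\,\mathbb E\xi^{k-l}.$$
Consequently
$$\beta_{j,k}=0\ \text{ if }k<m_j,\qquad|\beta_{j,k}|\le Cs^{-m_j}\ \text{ if }k\ge m_j.\tag{9}$$
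Integrating out the noise by (8) yields
$$\Psi_P=\sum_{\alpha:\ \alpha|_S=\mathbf k}\mathbb E\Big[a_\alpha(X)\otimes\bigotimes_{i\in S}H_{j_i}(X_i)\prod_{i\in\operatorname{supp}\alpha\setminus S}g_{\alpha_i}(u\cdot X_i)\Big].\tag{10}$$
Let $\widetilde\Psi_P$ be the same expression with each $g_k$ replaced by its Hermite truncation at order $J$.

**Lemma A.4.** *One has $\sum_P\|\Psi_P-\widetilde\Psi_P\|\le C/D$. In particular, $\sum_P\|\widetilde\Psi_P\|^2\le C$.*

*Proof.* Fix $P$ and $\alpha$, and put $T=\operatorname{supp}\alpha\setminus S$. The error in this term of (10) is $\Delta(u)=\mathbb E[A(X_T)Q_u(X_T)]$. Here
$$A(X_T)=\mathbb E\Big[a_\alpha(X)\otimes\bigotimes_{i\in S}H_{j_i}(X_i)\ \Big|\ X_T\Big],$$
and $Q_u$ is the difference between the original and truncated products. Bessel's inequality and (6) give $\mathbb E\|A\|^2\le D^K$.

Every Hermite term in $Q_u$ has total order greater than $J$, so $|\langle Q_u,Q_v\rangle_{L^2}|\le C|u\cdot v|^J$. For independent uniform unit vectors $v,v'$, the operator $\mathcal K=\mathbb E_v[Q_v\otimes Q_v]$ therefore satisfies
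$$\|\mathcal K\|_{\rm op}^2\le\|\mathcal K\|_{\rm HS}^2=\mathbb E\langle Q_v,Q_{v'}\rangle^2\le C\,\mathbb E(v\cdot v')^{2J}\le CD^{-J}.$$
Equivariance makes $\|\Delta(u)\|$ independent of $u$. Applying the operator bound to each coordinate of $A$ gives
$$\|\Delta(u)\|^2=\mathbb E_v\|\Delta(v)\|^2\le CD^{K-J/2}.$$
There are at most $C(N+1)^{2L}\le CD^{2L(B+1)}$ pairs $(P,\alpha)$. The choice of $J$ proves the first assertion, and Lemma A.3 then gives the second. ∎

### A.3 Diagrams and fragments

For a multiindex $\alpha$ and orders $j_i\in[J]$ on its support, put
$$A_{\alpha,\mathbf j}=\mathbb E\Big[a_\alpha(X)\otimes\bigotimes_{i\in\operatorname{supp}\alpha}H_{j_i}(X_i)\Big].$$
By (6), this tensor is invariant under the orthogonal group. The first fundamental theorem for that group states that invariant tensors are spanned by the tensors $\delta_\pi$ (Goodman and Wallach, 2009). Here $\pi$ is a perfect matching of the legs, and $\delta_\pi$ places an identity matrix on each pair. In particular, invariant tensors of odd order vanish. Fix an expansion
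$$A_{\alpha,\mathbf j}=\sum_\pi A_{\alpha,\mathbf j,\pi}\,\delta_\pi.$$

Call $\Gamma=(\alpha,\mathbf j,\pi)$ a *diagram*, and give it weight
$$\omega(\Gamma)=A_{\alpha,\mathbf j,\pi}\prod_{i\in\operatorname{supp}\alpha}\beta_{j_i,\alpha_i}.$$
Group the $r$ output legs into a root, and the $j_i$ legs of row $i$ into a vertex. This gives a multigraph with $V=\operatorname{supp}\alpha$. If $\omega(\Gamma)\ne0$, then (9) gives $m_{j_i}\le\alpha_i$ at each vertex. Thus every diagram of nonzero weight without a root loop is $(r,L)$-admissible.

For $S\subseteq V$, the *fragment* $\Gamma[S]=(P,\tau)$ records two things. The first is the pattern $P=(S,\alpha|_S,\mathbf j|_S)$. The second is the partial matching $\tau$ formed by the edges within $S\cup\{\circ\}$. A fragment determines $e(T)$ and $m(T)$ for every $T\subseteq S$, and $e(S)=|\tau|$. For a fragment $\Phi$ on $S$, define
$$\Omega(\Phi)=\sum_{\Gamma:\ S\subseteq V(\Gamma),\ \Gamma[S]=\Phi}\omega(\Gamma).$$
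Fragments of infinite cost have $\Omega=0$ and are omitted below.

**Lemma A.5.** *For all sufficiently large $D$, every fragment $\Phi=(P,\tau)$ on $S$ satisfies*
$$|\Omega(\Phi)|\le C\,D^{-(e(S)+2a\,m(S))/2}\,\|\widetilde\Psi_P\|.$$

*Proof.* Let $\delta_\tau$ place an identity matrix on each pair of $\tau$ and the vector $u$ on each unmatched leg. Contracting $\delta_\pi$ with $u$ at all legs outside $S\cup\{\circ\}$ leaves exactly $\delta_\tau$, where $\tau$ is the induced partial matching. Expanding the truncated form of (10) therefore gives
$$\Big(\prod_{i\in S}\beta_{j_i,k_i}\Big)\widetilde\Psi_P=\sum_\tau\Omega(P,\tau)\,\delta_\tau.\tag{11}$$

The superposition of two partial matchings $\tau,\tau'$ consists of alternating cycles and paths. In $\langle\delta_\tau,\delta_{\tau'}\rangle$, each cycle contributes $D$ and each path contributes $\|u\|^2=1$. A cycle uses at least two edges, and exactly two only when it is a common pair. If $\tau\ne\tau'$, there are consequently at most $(|\tau|+|\tau'|-1)/2$ cycles.

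The boundedly many unit tensors $D^{-|\tau|/2}\delta_\tau$ thus have Gram matrix $I+O(D^{-1/2})$. For large $D$, the norm of (11) is at least $\frac12D^{|\tau|/2}|\Omega(P,\tau)|$ for each $\tau$. Now apply (9). ∎

### A.4 Inclusion–exclusion over dense sets

In a diagram of finite cost without root loops, put
$$w(S)=e(S)+2a\,m(S)-B|S|,$$
so that $w(\varnothing)=0$. Call a nonempty set *dense* if $w(S)\ge0$. By the definition of $B$, every admissible graph contains a dense set. Define
$$\mu(S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathbf 1\{T\text{ contains no dense set}\}.$$
This number depends only on the fragment $\Gamma[S]$, and we also write it as $\mu(\Gamma[S])$. It satisfies $\mu(\varnothing)=1$ and $|\mu(S)|\le2^L$.

**Lemma A.6.** *In an admissible graph, $\sum_{S\subseteq V}\mu(S)=0$. Moreover, $\mu(S)\ne0$ implies $w(S)\ge0$.*

*Proof.* Möbius inversion identifies the sum with the indicator that $V$ contains no dense set. This indicator is zero.

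Suppose some $v\in S$ lies in no inclusion-minimal dense subset of $S$. Adding or removing $v$ then leaves the indicator in the definition of $\mu(S)$ unchanged, so the terms cancel in pairs. Hence $\mu(S)\ne0$ forces $S$ to be a union of minimal dense sets.

Checking one edge at a time shows that $e(U\cup M)+e(U\cap M)\ge e(U)+e(M)$. The other terms of $w$ are additive, so
$$w(U\cup M)\ge w(U)+w(M)-w(U\cap M).$$
If $M$ is minimal dense, then $w(M)\ge0$ and every proper subset of $M$ has $w\le0$. Thus $w(M)\ge w(U\cap M)$, and $w(U\cup M)\ge w(U)$. Starting from the empty set and adding minimal dense sets one at a time gives $w(S)\ge0$. ∎

*Completion of the proof of Proposition A.1.* For the empty pattern, $\Psi_\varnothing=\mathbb E_uF$. Each $\delta_\tau$ on the root legs has inner product one with $u^{\otimes r}$. Equation (11) and Lemma A.4 give
$$\mathbb E_u\langle F,u^{\otimes r}\rangle=\sum_\tau\Omega(\varnothing,\tau)+O(D^{-1}).$$
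By Lemma A.5, the terms with $\tau\ne\varnothing$ total $O(D^{-1/2})$. The remaining term, denoted by $\Omega_0$, is the total weight of the diagrams without root loops.

For each such diagram of nonzero weight, Lemma A.6 gives $1=-\sum_{\varnothing\ne S\subseteq V}\mu(\Gamma[S])$. Multiply by $\omega(\Gamma)$ and sum:
$$\Omega_0=-\sum_\Phi\mu(\Phi)\,\Omega(\Phi).$$
The sum runs over fragments on nonempty sets with no root loop. Each nonzero term has $e(S)+2a\,m(S)\ge B|S|$, again by Lemma A.6.

There are at most $CN^n$ patterns on $n$ rows, each with boundedly many partial matchings. Lemma A.5, Cauchy–Schwarz and Lemma A.4 now give
$$|\Omega_0|\le C\sum_{n=1}^LD^{-Bn/2}\sum_{P:\,|S|=n}\|\widetilde\Psi_P\|\le C\sum_{n=1}^L\Big(\frac N{D^B}\Big)^{n/2}\le C\Big(\frac N{D^B}\Big)^{1/2}.$$
Adding the error from Lemma A.2 completes the proof. ∎

## B Graph predictors

*Proof of Theorem 2.1(ii).* If $N<LD^B$, the zero predictor suffices, provided $C\ge L$. Otherwise, fix a minimizing graph in (2). Assign disjoint blocks of $n=\lfloor N/L\rfloor$ observations to its nonroot vertices. For a vertex $v$ of degree $j$, put
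$$T_v=\frac1{n\theta_j}\sum_{i\in\text{block }v}Y_i^{m_j}H_j(X_i),\qquad\theta_j=\mathbb E[h_j(Z)f(Z)^{m_j}]\ne0.$$
All lower powers of $f$ are orthogonal to $h_j$, so $\mathbb E_uT_v=u^{\otimes j}$. By (5), the independent centered errors $E_v=T_v-u^{\otimes j}$ have covariance at most $(Cs^{2m_j}/N)I$.

Contract the tensors $T_v$ along the edges, taking a trace for each loop and leaving the $r$ root legs open. Call the result $F$. Its label degree is at most $m(V)\le L$. Multilinearity gives
$$F=u^{\otimes r}+\sum_{\varnothing\ne S\subseteq V}\mathcal L_S\Big(\bigotimes_{v\in S}E_v\Big)$$
for deterministic linear maps $\mathcal L_S$. Viewed as a tensor, $\mathcal L_S$ is a product of $e(S)$ identity matrices and copies of $u$. Thus $\|\mathcal L_S\|_{\rm HS}^2=D^{e(S)}$. Terms with different sets $S$ are orthogonal, so
$$\mathbb E_u\|F-u^{\otimes r}\|^2\le C\sum_{S\ne\varnothing}\frac{D^{e(S)}s^{2m(S)}}{N^{|S|}}\le C\sum_{S\ne\varnothing}\Big(\frac{D^B}N\Big)^{|S|}\le\frac{CD^B}N.$$

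Set $\widehat f_r(x)=c_r\langle F,H_r(x)\rangle$. Symmetrization does not increase the tensor error, which proves the risk bound. The graph is fixed, so the total degree and all tensor orders are bounded. This also gives the arithmetic bound. ∎

## C Evaluation of the graph formula

Deleting components that do not contain the root cannot increase the cost or $\rho_a$. We may therefore assume connectedness in lower bounds. With $n=|V|$, $e=e(V)$ and $k=m(V)$,
$$n\le k\le L,\qquad e\ge n,\qquad2e=r+\sum_{v\in V}\deg v.\tag{12}$$

For upper bounds, let each edge distribute one unit of mass among its nonroot endpoints. Define the *load* of $v$ as the mass it receives plus $2am_{\deg v}$. Every edge counted by $e(S)$ sends all its mass into $S$. Hence $\rho_a(G)$ is at most the largest load.

### C.1 Proof of Proposition 3.1

The best graph with one nonroot vertex has $\rho_a=r+2a$.

With two nonroot vertices, both have cost one, and their degrees $i\le j$ satisfy the stated conditions. There are $(r+i+j)/2$ edges. Deleting the vertex of degree $i$ leaves at least $(r+j-i)/2$ of them. These two counts give the lower bound.

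If $j-i>r$, the corresponding value exceeds $r$ and does not affect the minimum. Otherwise, join the two vertices by $(i+j-r)/2$ edges, and join them to the root by $(r+i-j)/2$ and $(r+j-i)/2$ edges. This graph attains the bound. ∎

### C.2 Proof of Proposition 3.2

Orthogonality gives $m_p=1$ and $m_j\ge2$ for $j\ne p$. Oddness gives $m_j\equiv j\pmod2$ whenever $m_j$ is finite. The moments $\mathbb E[h_2h_p^2]$ and $\mathbb E[h_1h_p^3]$ are positive (Anonymous, 2026, Proposition F.1), so $m_2=2$ and $m_1=3$. Therefore, for every $j$,
$$j+(p-2)m_j\ge2p-2,\qquad j+m_j\ge4.\tag{13}$$
By (12), the total cost has the parity of $p$. This proves the assertion for even $L$.

**(i)** The first inequality in (13), together with $k\le L$, gives
$$e+2ak\ge(p-1)n+k\Big(\frac p{2L}-\frac{p-2}2+2a\Big).$$
The bracket is nonnegative and $k\ge n$. Thus $\rho_a\ge p/2+p/(2L)+2a$.

For equality, take a cycle on $L+1$ vertices, give each edge multiplicity $(p-1)/2$, and join each pair of opposite vertices by one more edge. For $L=1$, take $p$ parallel edges. This graph is $p$-regular. A cut into two arcs crosses $p-1$ cycle edges and at least one added edge. Every other nontrivial cut crosses at least $2(p-1)\ge p$ edges.

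Choose any vertex as the root. The cut bound gives $2e(S)\le p(|S|+1)-p=p|S|$ for $S\ne V$, while $2e(V)=p(L+1)$. The graph therefore attains the bound.

**(ii)** The second inequality in (13) gives $e\ge2n-k(1-p/L)/2$. Put $\theta=4aL/(L-p)\in[0,1]$. Combine this inequality and $e\ge n$ with weights $\theta$ and $1-\theta$. The result is $e+2ak\ge(1+\theta)n$.

For equality, write $L=p(2t+1)$ and attach to the root $p$ paths, each with $t$ nonroot vertices. Each path costs $2(t-1)+3=2t+1$. Number its vertices from the root. Let the edge from $i$ to $i+1$ give mass $2ai/t$ to vertex $i$ and the rest to vertex $i+1$. Every load is then $1+4a+2a/t=1+\theta$.

**(iii)** The case $L=1$ follows from (3). For $L\ge9$, three leaves attain the lower bound one.

Let $L\in\{3,5,7\}$. The claimed value is at most two, so for the lower bound we may suppose $\rho_0(G)<2$. Consider a component of $G-\circ$ with $n'$ vertices, cost $k'$ and $t\ge1$ root edges. Write its edge count, including root edges, as $(1+x)n'$, where $0\le x<1$. Connectedness and (13) give
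$$n'x\ge t-1,\qquad2n'(1-x)\le k'-t.$$
Since $k'\equiv t\pmod2$, the second inequality forces $k'\ge t+2$. Together, the two inequalities give $2(t-1)(1-x)\le(k'-t)x$, or
$$x\ge\frac{2(t-1)}{k'+t-2}.$$
Three components would cost at least nine. Two components force $L=7$ and a component with $(t,k')=(2,4)$, for which $x\ge1/2=4/(L+1)$. A single component has $t=3$ and $x\ge4/(L+1)$. This proves the lower bound.

For equality, join a vertex of degree three to the root by three edges, and subdivide $(L-1)/2$ of those edges once. There are $n=(L+1)/2$ nonroot vertices and $n+2$ edges, and the cost is $L$. A proper subset has $e(S)\le|S|+1$. Equality requires the central vertex and two complete paths, which forces $|S|\ge n/2$. Hence $\rho_0=1+2/n$. ∎

### C.3 Proof of Proposition 3.3

Write $B_*=B_f(a)$ and $x=\min\{1/2,\,1+2am_1-B_*\}$, with $x=1/2$ if $m_1=\infty$. When $m_1$ is finite, the middle term of (4) at $j=p$ is smaller than $1+2am_1$, because $m_p=1<m_1$. Thus $x>0$.

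We claim that
$$1+2am_j+(j-2)x\ge B_*\qquad(j\ge1).\tag{14}$$
For $j=1,2$, this follows from the definitions. For $3\le j\le p$, it follows from the last term of (4) if $x=1/2$, and from the middle term otherwise. For $j>p$, the left side is at least its value at $p$.

Equations (12) and (14) now give
$$e+2ak\ge(1-2x)n+x\Big(r+\sum_v\deg v\Big)+2ak\ge B_*n+xr.$$
Therefore $B_r(L,a)\ge B_*+xr/L$.

For the upper bound, we use the graph form of the matrix products in Anonymous (2026, Proposition Q.5). Choose a block according to a minimizing term of (4):

- For the first term, take one vertex carrying two external edges.
- For the middle term at $j$, take a center with $j-2$ leaves and two external edges.
- For the last term at $j$, take two vertices joined by $j-1$ edges, each with one external edge.

Join the root to one vertex $v_0$ of degree $r$ by $r$ chains, each containing $t$ blocks in series. If a block costs $\kappa$, the total cost is $1+rt\kappa$.

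Number the connecting edges of a chain by $i=0,\dots,t$. Edge $i$ gives mass $i/t$ to block $i$ and $1-i/t$ to block $i+1$. Every block receives $1+1/t$, while the root and $v_0$ receive nothing. The load of $v_0$ is $2a\le B_*$.

A block of the first type has load $B_*+1/t$. In a block of the last type, the internal edges can equalize the two loads, giving $B_*+1/(2t)$.

For the middle type, put $z=1+2am_1-B_*>0$. Equality in the middle term of (4) gives $1+(j-2)z+2am_j=B_*$. Since $B_*\le j/2+2am_j$, we have $z\le1/2$. Let each leaf edge give $z$ to the center and $1-z$ to the leaf. The leaves then have load $B_*$, and the center has load $B_*+1/t$.

Taking $t=\lfloor(L-1)/(r\kappa)\rfloor$ proves the upper bound for large $L$. Only finitely many orders $r$ occur, and (3) covers the remaining values of $L$ after increasing $C$. ∎
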